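# Components and Connections: A Complexity Trichotomy for Planning with Unary Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A planning problem with unary operators has two structures. Its causal graph describes how the components are connected, and its domain transition graphs describe what each component can do. We classify plan existence by both at once. The transition graphs come from any subgraph-closed *library*. The causal graphs are either the directed-path singly connected graphs, or the acyclic orientations of any graph class closed under minors, disjoint union and gluing at a vertex. Indegree is unrestricted or bounded by a sufficiently large constant. We show that each resulting problem is in P, NP-complete or PSPACE-complete, and give explicit criteria. One NP-hardness case, for infinite libraries, assumes that suitable members can be constructed efficiently.

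For a finite library and bounded-indegree polytrees, the problem is PSPACE-complete if two cycles of a transition graph intersect. Otherwise it is in P if all cycles have length two or no walk meets two cycles, and NP-complete in the remaining cases. We also show that propositional planning is PSPACE-complete on acyclic causal graphs of indegree two.

## 1. Introduction

A designer of an autonomous system chooses which kinds of components to use and how to connect them. Both choices affect how hard it is for the system to plan. Motivated by the spacecraft controller of Williams and Nayak (1997), Brafman and Domshlak (2003) studied the second choice for two-valued components. They proved that planning is polynomial when the causal graph is a polytree of bounded indegree, and NP-complete when it is directed-path singly connected. They proposed combining such restrictions with restrictions on domain transition graphs.

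Later work showed that the combination is necessary. With unrestricted variables, only graph classes with bounded connected components are tractable, under a parameterized complexity assumption (Chen & Giménez, 2010). With five values per variable, even chains are NP-hard (Giménez & Jonsson, 2009). These results do not say which components are responsible, or how far the polytree algorithm extends.

This paper gives such a classification (Theorem 1). Its main consequences are the following.

- On bounded-indegree polytrees there is a second tractable family, which includes variables that step around directed cycles of any length. Its plans can be exponentially long. Plan existence is nevertheless polynomial, and a plan can be emitted with polynomial delay.
- For finite libraries, this family and the family with disjoint two-cycles are the only ones that are tractable under every indegree bound, unless P = NP. Any transition graph with two intersecting cycles makes the problem PSPACE-complete at some constant indegree.
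- Among graph classes with the closure properties above, forests are the limit. On any larger class, any transition graph with a cycle gives PSPACE-completeness at constant indegree. This includes binary variables at treewidth two.

The same tools answer a question of Brafman and Domshlak, who asked whether propositional planning with indegree two is in NP. It is PSPACE-complete (Theorem 7).

Section 2 gives the formalism and states the classification. Sections 3 and 4 treat polytrees, and Section 5 treats larger classes. Section 6 discusses related work, and Section 7 summarizes. Two technical proofs are in Appendix A.

## 2. Basic Formalism, Causal Graphs and Libraries

An instance $\Pi=\langle\mathcal V,\Lambda,Init,Goal\rangle$ has variables $v$ with explicitly listed finite domains $\mathcal D(v)$, a full initial state and a partial goal. An operator changes one variable from a stated value to a different stated value. It is subject to a *prevail condition*, a partial assignment to other variables.

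A *run* is an operator sequence applicable from $Init$, and its steps are *moves*. A *plan* is a run that ends in the goal. A run *passes* a sequence of conditions if they hold, in order, at nondecreasing times. Plan existence is always in PSPACE.

### 2.1 Causal Graphs

The *causal graph* has an arc $p\to v$ if a prevail condition of an operator for $v$ mentions $p$. We then say that $v$ *reads* its *parent* $p$. A causal DAG is a *polytree* if its underlying undirected graph is a forest. It is *directed-path singly connected* if at most one directed path leads from any vertex to any other.

A class of undirected graphs is *composable* if some member has an edge and the class is closed under minors, disjoint union and gluing two graphs at a vertex. Examples are forests, outerplanar graphs, planar graphs, graphs of treewidth at most $w\ge1$, and all graphs.

A composable class without cycles is the class of forests. Every other composable class contains a triangle. It therefore contains every *triangle cactus*, that is, every graph whose blocks are edges and triangles.

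### 2.2 Libraries

The *domain transition graph* (DTG) of $v$ has vertex set $\mathcal D(v)$. It has one unlabelled arc $x\to y$ whenever some operator changes $v$ from $x$ to $y$.

A *library* $\mathcal L$ is a class of loopless digraphs, closed under isomorphism and subgraphs, in which some member has an arc. An instance is *over* $\mathcal L$ if all its DTGs belong to $\mathcal L$. Cycles in DTGs are directed and simple. A library is:

- *short* if the walks in its members have bounded length;
- *acyclic* if its members have no cycles;
- *flat* if distinct cycles of a member are vertex-disjoint;
- *2-flat* if it is flat and all cycles have length two;
- *single-cycle* if no walk in a member meets two distinct cycles.

Short libraries are acyclic, acyclic libraries are both 2-flat and single-cycle, and all of these are flat.

Call a simple path *ambiguous* if it is not the only walk between its endpoints. The *rank* of a digraph is the largest $r$ such that some simple path splits into $r$ ambiguous pieces on deleting $r-1$ arcs that lie on no cycle. The rank is 0 if no path is ambiguous. Finite libraries have bounded rank, and so does the library generated by all directed cycles.

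A library is *effective* if it has bounded rank, or if a member with such a path and $r$ pieces can be constructed in time polynomial in $r$.

**Theorem 1** *There is an absolute constant $\kappa_0$ such that, for every fixed $\kappa\ge\kappa_0$ and every library $\mathcal L$, plan existence over $\mathcal L$ is classified as follows.*

| | Causal graphs | In P if $\mathcal L$ is | Otherwise NP-complete if $\mathcal L$ is |
|---|---|---|---|
| (a) | polytrees of indegree at most $\kappa$ | of bounded rank, and 2-flat or single-cycle | flat |
| (b) | all polytrees | short | 2-flat |
| (c) | directed-path singly connected | (no case) | 2-flat |
| (d) | acyclic orientations of a composable class $\mathcal G$ other than the forests | short, provided $\mathcal G$ has bounded treewidth | acyclic |

*All remaining cases are PSPACE-complete. Rows (c) and (d) hold both with and without the indegree bound $\kappa$. NP-hardness in row (a) assumes that $\mathcal L$ is effective. The upper bounds hold for every fixed $\kappa$.*

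### 2.3 Example

Besides the binary switch $0\rightleftarrows1$, four shapes play a role.

| Shape | Arcs | Typical component |
|---|---|---|
| 3-cycle | $0\to1\to2\to0$ | rotary valve that turns one way |
| dumbbell | $e_1\rightleftarrows z_1\to z_2\rightleftarrows e_2$ | switch with an irreversible change to a spare |
| eight | $a\rightleftarrows z\rightleftarrows b$ | switch with a neutral position |
| theta | $z\to a\to b\to z$ and $z\to b$ | cycle with an optional stage |

Consider polytrees of indegree at most $\kappa$. Planning with 3-cycles is polynomial, and so is planning with dumbbells. With both it is NP-complete. With eights alone, or thetas alone, it is PSPACE-complete.

## 3. Polytree Causal Graphs: Algorithms

The history of a variable in a flat DTG is described by a simple path and a few counters. We solve for the counters without writing out the history.

Choose for each variable a walk in its DTG from its initial value to a value consistent with the goal. The *family* $F_v$ consists of $v$ and its parents. A *schedule* for $F_v$ is an interleaving of its members' walks in which every move of $v$ is enabled by some operator.

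**Lemma 1** *On a polytree, the chosen walks come from a plan if and only if every family has a schedule. Any choice of schedules is contained in a common plan.*

**Proof:** Necessity is clear. The incidence graph between variables and families is a forest, since contracting the edges $\{v,F_v\}$ gives the underlying causal graph. We can therefore order the families so that each shares at most one variable with the earlier ones. Two linear orders that agree on their common elements have a common extension, so the schedules can be merged one at a time. Every move of $v$ stays enabled, because this depends only on the order within $F_v$. □

In a flat digraph, every strongly connected component is a vertex or a chordless cycle. Deleting all complete turns around cycles from a walk leaves a simple path, its *route*. The walk is determined by its route and its number of turns around each cycle that the route meets.

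**Lemma 2** *A flat digraph with $d$ vertices and rank $r$ has at most $(d+1)^{4r+2}$ simple paths. Each meets at most $r$ cycles.*

**Proof:** Take the shortest ambiguous prefix of a path, extend it as far as the path stays in its current component, and delete the next arc. Repeat on the rest. This gives ambiguous pieces and possibly an unambiguous remainder. The remainder could be joined to the last piece, so there are at most $r$ ambiguous pieces.

Each piece meets at most one cycle. It is determined by its two endpoints and the last two vertices of its shortest ambiguous prefix. The remainder meets no cycle and is determined by its endpoints. □

**Lemma 3** *If the DTGs are 2-flat and the causal graph is directed-path singly connected, then each variable moves at most $2\sum_u|\mathcal D(u)|$ times in a shortest plan.*

**Proof:** Suppose the children of $v$ make $m$ moves in total. These cut the plan into $m+1$ stretches. Within a stretch $v$ follows a simple path, since a closed subwalk could be deleted.

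A simple path uses at most one arc of each 2-cycle. So in each stretch, the moves of $v$ on cycles exceed its other moves by at most one. There are fewer than $|\mathcal D(v)|$ other moves in the whole plan. Hence $v$ moves at most $m+2|\mathcal D(v)|$ times. Unfolding this recurrence counts each descendant once. □

Now fix the indegree bound $\kappa$, and fix routes for the members of $F_v$. Restrict each member to its route together with the cycles that the route meets. The *family automaton* has the tuples of member values as its states. A transition is a move of a parent or an enabled move of $v$. The automaton starts at the beginnings of the routes and accepts at their ends.

There is one letter for each cycle met. It is emitted on the arc of that cycle that enters the route's first vertex on the cycle. Other transitions emit nothing. The automaton has polynomial size. The letter-count vectors of its accepted words are exactly the turn counts for which $F_v$ has a schedule.

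We use three published results.

1. For a fixed alphabet size $k$, the letter-count vectors of a nondeterministic automaton form a union of polynomially many *linear sets* $\{b+\sum_{i=1}^k\lambda_ip_i:\lambda\in\mathbb N^k\}$. The vectors $b,p_i$ have polynomially bounded entries and are computable in polynomial time (To, 2010, Theorem 4.1).
2. Integer programming in fixed dimension is polynomial (Lenstra, 1983).
3. A finite optimum of an integer program $Ax\le b$ in $k$ unknowns is attained with entries of absolute value at most $(k+1)\Delta$, where $\Delta$ is the largest absolute subdeterminant of $[A\ b]$ (Schrijver, 1986, Theorem 17.1).

**Theorem 2** *Fix $\kappa$ and a library of bounded rank that is 2-flat or single-cycle. On polytrees of indegree at most $\kappa$, plan existence is in P. A plan, if one exists, can be output with polynomial delay.*

**Proof:** By Lemma 2, depth-first search lists all routes in polynomial time.

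In the 2-flat case, Lemmas 2 and 3 leave polynomially many candidate walks per variable. Whether given walks have a schedule is a reachability question in their product. Dynamic programming on the incidence forest finds compatible walks, and Lemma 1 merges them.

In the single-cycle case, a walk is a route and one count, which is 0 if the route meets no cycle. Schedules are monotone: *a schedule for $F_v$ still exists if we decrease the count of $v$ or increase the count of a parent.* Indeed, we may delete the moves of one turn of $v$, or insert an uninterrupted turn of the parent.

Root each tree of the incidence forest at a variable. For a variable $x$ with route $P$, let $I(x,P)$ be the set of counts that extend to walks with schedules for all families below $x$. For a family $F$ directly below $x$, define $J(F,P)$ likewise, using only $F$ and the families below it. Then
$$I(x,P)=\bigcap_F J(F,P).$$
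By monotonicity, $J(F,P)$ is closed downward if $F=F_x$. Otherwise it is closed upward among the possible counts. Thus $I(x,P)$ is an interval, possibly empty or unbounded.

We compute the intervals from the leaves up. To find the endpoint of $J(F,P)$, try all routes for the other members of $F$ and all linear sets of the resulting automaton. Maximize or minimize the count of $x$, subject to the other counts lying in their intervals. This is an integer program in at most $\kappa+1$ unknowns.

If the finite endpoints already computed are at most $B$, then $\Delta\le|\Pi|^{O(1)}(B+1)$, because $B$ affects only one column. So endpoints grow by a polynomial factor per level and have $O(|\mathcal V|\log|\Pi|)$ bits. A plan exists exactly when every root has a route with a nonempty interval.

A downward pass then selects routes and counts, which have polynomially many bits by the same estimate. To generate the next move of a schedule, try each transition and test, by results 1 and 2, whether the remaining counts can still be realized. Repeatedly output a move that is next in every family containing its variable. By Lemma 1, such a move exists until all walks are finished. □

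**Theorem 3** *For fixed $\kappa$, plan existence with flat DTGs on polytrees of indegree at most $\kappa$ is in NP.*

**Proof:** Guess all routes. For each family automaton, guess the set of transitions used, which must form a connected graph with the initial state. By Euler's theorem, an accepting path using exactly these transitions amounts to positive integer multiplicities satisfying the flow equations. Add equations making the turn counts agree between families. By Lemma 1, a plan exists exactly when the resulting polynomial-size integer program is feasible for some guess. Integer feasibility is in NP (Papadimitriou, 1981). □

## 4. Polytree Causal Graphs: Hardness

A library *provides* a shape if it contains a subdivision of it. Any library with a cycle provides the binary switch.

**Lemma 4** *(i) A variable can be replaced by one with a subdivided DTG without changing the causal graph or solvability. (ii) A library that is not flat provides the eight or the theta. (iii) A flat library that is not single-cycle provides the dumbbell.*

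**Proof:** (i) Put the operators of each old arc on the first arc of its replacement path, and make the other arcs unconditional. No condition mentions a new value. Plans are converted by inserting or deleting the unconditional moves.

(ii) Let $C$ and $C'$ be distinct intersecting cycles. Extend an arc of $C'$ that is not in $C$ along $C'$, in both directions, until it meets $C$. If the two ends coincide, this gives a subdivided eight with $C$. Otherwise it gives a subdivided theta.

(iii) Take two cycles met by one walk, and a shortest path from the first to the second. □

From now on, binary variables start at 0 unless stated otherwise. They *flip* by *rising* or *falling*, and a *pulse* is a maximal period at value 1. A *one-shot* variable can only rise. We say that $y$ *copies* $x$ if it may rise when $x=1$ and fall when $x=0$. A disjunctive condition stands for several operators.

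Gadgets are built in one of three *kits*:

- **E:** binary variables and eights, on a polytree;
- **C:** binary variables and 3-cycles, on a polytree;
- **T:** binary variables, on an acyclic orientation of a triangle cactus.

A *counted instance* may carry two kinds of bounds, written in binary. A *budget* limits the number of flips of a parentless binary variable that can otherwise flip freely. All runs must respect the budgets. A *quota* is a lower bound on the number of flips of a binary variable, and is part of the goal.

**Lemma 5** *In each kit, budgets and quotas can be eliminated in polynomial time by gluing gadgets of indegree at most two to the variables concerned.*

**Proof:** See Appendix A. □

A *register* is a pair of budgeted variables. It *shows* 0 in state 01 and shows 1 in state 10. A *bank* of registers shows a bit string.

A register is specified by a *script* $s_0,\dots,s_{e+1}$ of states, where $e\ge1$ and $s_1,\dots,s_e\in\{00,11\}$. It starts in $s_0$, and each variable's budget is its number of changes along the script. The register can therefore follow the script while showing any chosen bit on each step from 00 to 11.

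**Lemma 6** *Suppose a run passes $s_1,\dots,s_e$, and cut it at these times into periods $0,\dots,e$. In each period the register shows at most one of the two bits. If $s_0$ shows a bit, the other bit is not shown in period 0. The same holds for $s_{e+1}$ and period $e$.*

**Proof:** Before the last period, flips beyond those in the script come in pairs. At most one unit of each budget is reserved for the last period, so there are no such extra flips. In the last period, too, only scripted flips remain available. Thus in each period all flips go in the same direction, and a variable that the script keeps constant does not flip. The claims follow because 01 and 10 are incomparable. □

The next lemma lets one small variable act as a finite automaton.

**Lemma 7** *Let $A$ be a directed multigraph whose arcs are labelled by partial assignments to existing variables. Let $q_0,q_f$ be vertices, and let $M$ be a positive multiple of four, written in binary. In each kit one can add a counted gadget, the* reader, *in polynomial time, with these properties:*

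1. *No old variable reads a new one, and only one new variable $g$ reads old ones.*
2. *The variable $g$ has $O(1+\log|A|)$ new parents, and every other new variable has at most two parents.*
3. *A run of the old variables can be extended, by inserting moves of new variables, to meet the reader's quota if and only if it passes the labels of a walk of length $M$ from $q_0$ to $q_f$.*

**Proof:** See Appendix A. □

We reduce from TILING. Fix a set of square tiles whose sides carry colours in $\{0,1\}^k$. The input consists of colour words $\sigma,\tau$ of length $n$ and a positive multiple $N$ of four. We must tile $n$ columns and $N$ rows so that adjacent sides match, the bottom is $\sigma$, the top is $\tau$, and the side borders have colour $0^k$.

For suitable fixed tile sets, TILING is PSPACE-complete with $N$ in binary and NP-complete with $N$ in unary. This follows from the standard encoding of a Turing machine by tiles (van Emde Boas, 1997). Use a fixed machine for a complete language, with a unique accepting configuration that may repeat.

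A *channel* for $K$ bits is a gadget with budgets and two *ports*. Each port encodes 0 and 1 by sequences of $\lambda$ conditions, where $\lambda$ is a constant. We require two properties:

- For every $K$-bit string, some run passes its encodings at both ports simultaneously.
- If a run passes the encoding of a $K$-bit string at each port, the two strings are equal.

**Lemma 8** *Given a kit and a channel with a constant number of variables, TILING reduces to instances consisting of $n$ readers, with one channel between each two consecutive readers. The indegree is bounded by a constant.*

**Proof:** Let $K=kN$. The graph $A_i$ of reader $i$ has a vertex for each colour. For each tile it has a new path of $2k\lambda$ arcs from the bottom colour to the top colour. The labels encode the tile's left colour at a port of the left channel, and then its right colour at a port of the right channel. At the two borders, keep only tiles with the proper border colour, and use empty conditions for the missing channel. Ask for a walk of length $2k\lambda N$ from $\sigma_i$ to $\tau_i$.

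Such a walk describes a column of tiles, and the channels force adjacent columns to match. Conversely, a tiling gives a run by transmitting the side colours row by row, from left to right. Each $A_i$ has constant size, so the indegree is constant. Finally apply Lemma 5. □

**Theorem 4** *For every library that is not flat, plan existence is PSPACE-complete on polytrees whose indegree is bounded by an absolute constant.*

**Proof:** By Lemmas 4 and 8, it suffices to give tree-shaped channels in which both ports read a single variable $r$. This variable starts at $z$. An *excursion* is a maximal period that it spends away from $z$.

For the eight, use kit E. Let $s$ have budget $2K$. Leaving $z$ requires $s=1$, and returning requires $s=0$, so there are at most $K$ excursions. Encode the two bits by the value sequences $(a,z)$ and $(b,z)$. A port that passes $K$ bits observes every excursion, in order. Each excursion visits only one of $a$ and $b$, so the ports agree.

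For the theta, use kit C. Control the excursions in the same way, with budget $4K$. Let $s'$ have budget $2K$, and additionally require $s'=1$ for $z\to a$ and $s'=0$ for $a\to b$. There are at most $2K$ excursions, and at most $K$ of them visit $a$. Encode the bits by $(a,z,b,z)$ and $(b,z,a,z)$. A port that passes $K$ bits observes all $2K$ excursions and sees $a$ in $K$ of them. These must be exactly the excursions that visit $a$, so the ports agree. □

**Theorem 5** *Let $\mathcal L$ be flat. Plan existence is NP-hard on polytrees of indegree at most two if (i) $\mathcal L$ is neither 2-flat nor single-cycle, or (ii) $\mathcal L$ is effective and has unbounded rank.*

**Proof:** (i) The library provides kit C and the dumbbell. We reduce from PARTITION, with positive integers $a_1,\dots,a_m$ of sum $2W$. All dumbbells start at $z_1$ and may move from there to $z_2$ unconditionally.

Item $i$ has a dumbbell $h_i$, a variable $s_i$ with budget $2a_i$, and an unconditional one-shot variable $o_i$. Entering $e_1$ requires $s_i=1$ and $o_i=1$. Entering $e_2$ requires $s_i=1$ and $o_i=0$. Leaving either requires $s_i=0$. Thus $h_i$ visits at most one of $e_1,e_2$, and does so at most $a_i$ times.

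Let $g_1=h_1$. For $i>1$, let $g_i$ be a dumbbell with parents $g_{i-1}$ and $h_i$. It may enter $e_j$ when some parent is at $e_j$, and leave when neither is. Its visits to $e_j$ number at most those of its two parents together. For $j=1,2$, add a binary variable with quota $2W$ that rises when $g_m=e_j$ and falls when $g_m=z_j$.

A plan yields two disjoint sets of items, each of weight at least $W$. Conversely, given a partition, let each item $i$ of the first part visit $e_1$ exactly $a_i$ times, relaying every visit to the end of the chain. Then move all dumbbells to $z_2$ and treat the second part likewise.

(ii) We reduce from VERTEX COVER with $n$ vertices and bound $t$. Construct a member of $\mathcal L$ with a path cut into ambiguous pieces $P_1,\dots,P_{2n}$.

For each piece we find an alternative walk $Q_i$ with the same endpoints, and a vertex $m_i$ that $Q_i$ visits once more than $P_i$ does. If $P_i$ meets a cycle, add one turn. Otherwise let $Q_i$ be the route of another walk with the same endpoints. The vertices of $P_i$ are strictly ordered by reachability, so the two paths have different vertex sets. Exchange them if necessary. Let $b_i\in\{0,1\}$ be the number of visits of $P_i$ to $m_i$.

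The graphs $P_i\cup Q_i$ are pairwise disjoint, because the cut arcs lie on no cycle. Let $x$ have their union, together with the cut arcs, as its DTG, and start it at the beginning of $P_1$. Give $x$ a parent $c$ that moves freely along the path $0\to\dots\to2t$. The library contains all directed paths, since its rank is unbounded.

Arcs of $Q_i$ outside $P_i$ require $c$ to be odd, and cut arcs require $c$ to be even. The other arcs are unconditional. So $x$ can deviate from $P_i$ in at most $t$ pieces, and it can follow $Q_i$ in any chosen set of at most $t$ pieces.

Identify the graph's vertices with the even-numbered pieces, so that their marks are never adjacent. For each edge $\{i,j\}$, give $x$ a child that must traverse a path of $2(b_i+b_j)+1$ arcs. These arcs alternately require $x\in\{m_i,m_j\}$ and $x\notin\{m_i,m_j\}$. The child fails if $x$ deviates in neither piece, and can succeed if $x$ follows $Q_i$ or $Q_j$. Hence a plan exists exactly when there is a cover of size at most $t$. □

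**Proposition 1** *On polytrees of unrestricted indegree, plan existence is PSPACE-hard if $\mathcal L$ provides the 3-cycle, and NP-hard if $\mathcal L$ is not short.*

**Proof:** For the first claim, reduce from TILING in kit C. Column $i$ has a bank of $k$ registers. Their scripts start by showing $\sigma_i$, continue with $(11,00)^N$, and end by showing $\tau_i$.

A single reader sweeps across the columns $N$ times, remembering the column number and the current side colour. In column $i$ it chooses a matching tile, respecting the borders. It then passes four conditions on bank $i$: the bank shows the bottom colour, all its registers are 11, all are 00, and the bank shows the top colour. The reader's graph has polynomial size, and $M=4nN$. By Lemma 6, plans correspond to tilings. The causal graph is a polytree.

For the second claim, if $\mathcal L$ has a cycle, use the NP-hardness of binary polytrees (Giménez & Jonsson, 2008). Otherwise $\mathcal L$ contains all directed paths, and we reduce from 3-SAT. Represent each proposition by two unconditional one-shot variables, which can show either bit but never both. A common child must traverse a path whose $j$th arc requires some literal of clause $j$ to be shown. □

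## 5. Directed-Path Singly Connected and General DAGs

Once the causal graph has undirected cycles, two binary variables suffice to carry a message.

**Theorem 6** *With indegree bounded by an absolute constant, plan existence is PSPACE-complete (i) on directed-path singly connected graphs if $\mathcal L$ provides the 3-cycle, and (ii) on acyclic orientations of triangle cacti if $\mathcal L$ has any cycle.*

**Proof:** (i) Use kit C. The channel consists of variables $p,b$, each with budget $2K$. Both ports read $(p,b)$, encoding 0 by $(01,11,00)$ and 1 by $(10,11,00)$. Passing $K$ bits exhausts both budgets. The $j$th bit is therefore the value of $p$ at the $j$th rise of $b$, so the ports agree.

The channel variables and the readers' variables $g$ induce a DAG whose arcs all lead from sources to sinks. Everything else consists of trees glued on at single vertices. So the graph is directed-path singly connected.

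(ii) Use kit T. Let $p,p',s$ have budget $2K$. Let $b$ rise when $s=1$ and $p=p'$, and fall when $s=0$. Then $b$ also flips at most $2K$ times. One port reads $(p,b)$ and the other reads $(p',b)$, with the encoding from (i).

Their $j$th bits are the values of $p$ and $p'$ at the $j$th rise of $b$, and these are equal. Every string can be sent by moving $p$ and $p'$ together. Each port forms a triangle with its reader, and the two triangles share only $b$. Lemma 8 therefore gives a triangle cactus. □

**Proposition 2** *Let $\mathcal L$ be acyclic. Plan existence is in NP, and:*

1. *it is in P on graphs of bounded treewidth if $\mathcal L$ is short;*
2. *it is NP-hard on planar DAGs of indegree at most three;*
3. *it is NP-hard on acyclic orientations of triangle cacti, with indegree bounded by an absolute constant, if $\mathcal L$ is not short.*

**Proof:** Every run has fewer than $\sum_v|\mathcal D(v)|$ moves, which gives membership in NP.

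(1) Let $\ell$ bound the walk length. Each variable chooses at most $\ell$ of its operators, forming a walk from its initial value to its goal, with increasing time stamps in $\{1,\dots,\ell|\mathcal V|\}$. There are polynomially many choices. For each causal arc $p\to v$, require that $p$ and $v$ use different stamps, and that each operator of $v$ finds the value of $p$ that it needs. Sorting a solution by stamps gives a plan, and every plan gives a solution. Binary constraint problems of bounded treewidth are polynomial (Freuder, 1990).

(2) 3-SAT remains NP-complete when the incidence graph is drawn without crossings, with the propositions on a line, all-positive clauses above it and all-negative clauses below (de Berg & Khosravi, 2012). Replace each proposition by four one-shot variables $X,Y,T,F$. The first two rise freely. The variable $T$ needs $(X,Y)=(1,0)$, and $F$ needs $(0,1)$. Either can rise, but not both.

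Draw $T$ above the line and $F$ below it. Each clause is a one-shot variable with goal 1, enabled by the variable $T$ or $F$ of any of its literals. The causal graph is planar, and a plan exists exactly when the formula is satisfiable.

(3) Apply the construction of Theorem 6(ii) with $N$ in unary. A tiling then gives a plan in which every variable flips at most $L$ times, for a polynomial bound $L$. All goals come from the proof of Lemma 5. In this plan, a variable with goal 1 flips once and a variable with goal 0 flips twice.

Replace every variable by a path $0\to\dots\to L$, where position $j$ represents its value after $j$ flips. Copy each operator for all matching positions, and use goal positions 1 and 2 respectively. The indegree is constant, so the size stays polynomial. The plan above lifts to the new instance, and every new plan projects to an old one. □

**Proof of Theorem 1:** Take $\kappa_0\ge6$ at least as large as the indegrees in the bounded-indegree constructions above. Lemma 4(i) transfers each construction to any library that provides its shapes.

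Row (a) consists of Theorems 2 to 5.

In rows (b) and (c), a library that is not 2-flat either is not flat or provides the 3-cycle. It is then PSPACE-hard by Theorem 4, Proposition 1 or Theorem 6(i). For 2-flat libraries, Lemma 3 gives membership in NP. Propositions 1 and 2(1) finish row (b). NP-hardness in row (c) is Theorem 2 of Brafman and Domshlak (2003), whose reduction uses only one-shot variables and has indegree six.

In row (d), Theorem 6(ii) covers libraries with a cycle, and Proposition 2 covers the rest. Here we use the fact that a minor-closed class of unbounded treewidth contains all planar graphs (Robertson & Seymour, 1986). □

When the DAG is otherwise unrestricted, two parents are enough.

**Theorem 7** *Plan existence for binary variables, unary operators and acyclic causal graphs of indegree at most two is PSPACE-complete.*

**Proof:** By Lemma 5 in kit T, we may use budgets and quotas. We first show how to force a run to pass a list of literals $\ell_1,\dots,\ell_L$, repeated $N$ times. Add clocks $c_1,\dots,c_L$, each with budget $2N$, and the following variables.

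| For | Rises when | Falls when | Quota |
|---|---|---|---|
| each $i<j$ | $c_i=1$ or $c_j=1$ | $c_i=c_j=0$ | $4N$ |
| each $i<j$ | $c_i=1$ | $c_j=1$ | $2N$ |
| each $i$ | $c_i=1$ and $\ell_i$ | $c_i=0$ | $2N$ |

Each clock has at most $N$ pulses. The first row forces all pulses to occur and to be disjoint. The second forces them into the order $c_1,\dots,c_L$, repeated. The third forces $\ell_i$ to hold at some time in every pulse of $c_i$. Conversely, any run that passes the repeated list can be extended to meet these quotas.

Next consider a monotone circuit of fan-in two whose inputs are statements "register $\rho$ is in state $s$". Give each node a binary variable that can fall unconditionally. An input node may rise when its statement holds. An AND node may rise when both its inputs are 1, and an OR node when one is. The circuit's *test* is the list of literals saying that each node is 0, in topological order, followed by the literal saying that the output is 1.

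Suppose the test is passed, and call an input true if its statement held at some time during the test. A node that is 1 after its own zero check must have risen since that check. At that moment its inputs had already had their checks. By induction the node evaluates to true, and so the circuit does. Conversely, the test of a currently true circuit can be passed without moving any register.

To encode TILING, take banks $X,Y$ of $kn$ registers. The scripts of $X$ show $\sigma$, continue with $(11,00)^N$, and show $\tau$. Those of $Y$ are $00,(11,00)^N,11$. Repeat the following tests $N$ times:

1. Each register of $Y$ is 11, and then each is 00.
2. $X$ and $Y$ show the bottom and top of a legal row of tiles.
3. Each register of $X$ is 11, and then each is 00.
4. $X$ and $Y$ show the same word.

Steps 1 and 3 use one-node circuits. Steps 2 and 4 have polynomial-size circuits, which become monotone when negations are pushed to the statements "shows 0" and "shows 1".

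By Lemma 6, each register shows at most one bit per period. Assign the unshown bits from $\sigma$ and $\tau$ in the first and last periods of $X$, and arbitrarily elsewhere. The circuits stay true by monotonicity, so we obtain a tiling. Conversely, a tiling tells the registers what to show. The causal graph is acyclic, and no variable has more than two parents. □

## 6. Connection with Related Work on Planning Complexity

### 6.1 Restrictions on the Causal Graph

Chen and Giménez (2010) and Bäckström and Jonsson (2013) study arbitrary graph classes with unrestricted variables. Theorem 1 requires closure properties of the graph class, but lets the library vary and separates NP from PSPACE.

For binary variables, Brafman and Domshlak (2003) proved the entries in rows (a) and (c), and Giménez and Jonsson (2008) proved the entry in row (b). Jonsson, Jonsson and Lööw (2013) proved PSPACE-completeness on general DAGs. Theorems 6(ii) and 7 strengthen that result to treewidth two and, separately, to indegree two. Proposition 2(1) is essentially the factored planning bound of Brafman and Domshlak (2006).

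### 6.2 Restrictions on Domain Transition Graphs

Jonsson and Bäckström (1998) studied structural restrictions on DTGs. Domshlak and Dinitz (2001) combined them with causal graphs. They showed that three-valued chains can need exponential plans, and that forks and inverted forks are NP-hard with unrestricted variables. Theorem 5(ii) and the last reduction in Proposition 1 adapt fork and inverted-fork reductions to prescribed libraries.

The closest algorithmic work is by Bäckström (2015), who treats polytrees whose DTG components are simple cycles. His fixed-parameter algorithm has among its parameters a bound on the number of turns around a cycle, whenever that number is finite. Lemma 5 shows that this number can be exponential. Theorems 2 and 3 need no such bound, and Theorem 5 shows where tractability ends without it.

### 6.3 Origins of the Techniques

Lemma 3 and the idea of passing one count along each edge come from Brafman and Domshlak (2003). So does the encoding of a bit by which of two variables rises first. Giménez and Jonsson (2008, 2009) force exact behaviour by matching a limited supply of moves with an equal demand, using polynomial counts. Their 2009 reduction also sends messages through an eight-shaped variable. Doubling transitions by reconvergent exclusive-or is familiar from circuit hazards.

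What we add is exact exponential supply and demand in each of the three kits, together with the reader, which turns these counts into reusable memory.

## 7. Summary and Future Work

We have classified plan existence for composable classes of acyclic causal graphs, and for directed-path singly connected graphs, under the indegree and effectiveness assumptions of Theorem 1. On bounded-indegree polytrees, the outcome reflects how a variable's history is described. If there are polynomially many relevant histories, or polynomially many routes with one counter each, planning is polynomial. A route with several counters keeps it in NP. A repeatable choice between two cycles makes it PSPACE-complete.

Several questions remain. We have not optimized $\kappa_0$, and the classification may differ at small indegree. Classes that are not closed under gluing, such as chains, are outside Theorem 1. Finally, the interval argument of Theorem 2 ignores costs, so optimal planning needs a separate analysis.

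## Appendix A. Proofs and Auxiliary Results

**Proof of Lemma 5:** We first build two gadgets that read a binary variable $x$ and have a binary output $y$. Let $B$ be even. In a *doubler*, $B$ flips of $x$ allow $2B$ flips of $y$ and no more. In a *halver*, $y$ can flip $B$ times if and only if $x$ flips at least $2B$ times. In each case below, the stated count is attained by letting the gadget respond after each flip of $x$.

*Kit T.* In the doubler, $u$ copies $x$, and $y$ rises when $x\ne u$ and falls when $x=u$. Each flip of $u$ needs a new flip of $x$, and each flip of $y$ needs a new flip of $x$ or $u$.

In the halver, $u$ may flip freely when $x=1$, and $y$ may copy $u$ when $x=0$. Each flip of $y$ then needs $x$ to be 1 and afterwards 0.

*Kit E.* Both gadgets use an eight $w$ that starts at $a$. In the doubler, $a\to z$ and $z\to b$ need $x=1$, and the reverse arcs need $x=0$. So $w$ moves at most twice per flip of $x$. The output rises when $w=z$ and falls when $w\ne z$.

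In the halver, entering $z$ needs $x=1$ and leaving it needs $x=0$. The output rises when $w=b$ and falls when $w=a$. Each output flip needs a passage through $z$, and so two flips of $x$.

*Kit C.* Both gadgets use 3-cycles $w,w'$ that start at 0. The variable $w$ is *driven* by $x$: its arc $0\to1$ needs $x=1$, and its other arcs need $x=0$. One turn of $w$ thus takes two flips of $x$. The output rises when $w'=1$ and falls when $w'=0$, giving two flips per turn of $w'$.

Let $m,m'$ count the moves of $w,w'$. In the doubler, $w'$ may move unless $w'\equiv2w\pmod3$. It is blocked whenever $m'=2m$, so $m'\le2m$ throughout. In the halver, $w'$ may leave $j$ only when $w\equiv2j+2\pmod3$. By induction, $m\ge2m'$ throughout.

*Budgets.* A *source* of capacity $B$ is a gadget that reads nothing outside itself, and whose output can flip $B$ times and no more. A constant has capacity 0, and a one-shot variable has capacity 1. The *sum* of two binary variables is a new variable that rises when they differ and falls when they agree. It can flip once for each flip of either, and no more. So summing disjoint sources adds their capacities.

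Doubling and adding 2 produce any even capacity $B$ with $O(\log B)$ variables, and a final addition of 1 produces odd capacities. Replace each budgeted variable by the output of a source, exchanging its value names if it starts at 1. The source can be advanced whenever a flip is wanted.

*Quotas.* To demand two flips of $x$, let $y$ copy $x$, add a one-shot variable $t$ enabled by $y=1$, and set the goal $t=1$, $y=0$. Inserting $j-1$ halvers demands $2^j$ flips. For a general quota $Q\ge1$, take the least $j\ge1$ with $2^j\ge Q$. Demand $2^j$ flips of the sum of $x$ and a source of capacity $2^j-Q$. Nothing outside reads these variables, so they impose no other restriction. □

**Proof of Lemma 7:** Let $m=M/4$. We first build a gadget whose quota can be met exactly when the run passes $(T_0T_1T_2T_3)^m$. Here each $T_j$ is a given disjunction of partial assignments. In each kit the quota can plainly be met along such a run, so we prove necessity.

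*Kit E.* Let $g$ be an eight that starts at $a$. Put $T_0,T_1,T_2,T_3$ on the arcs $a\to z$, $z\to b$, $b\to z$, $z\to a$, respectively. A child with quota $2m$ rises when $g=b$ and falls when $g=a$. This forces $m$ round trips, and each uses the four arcs in order.

*Kit T.* Let $s$ have budget $2m$, and let $s'$ copy $s$. Let $g$ be binary with quota $4m$. It may alternately rise and fall at the patterns $(s,s')=10,11,01,00$, subject to $T_0,T_1,T_2,T_3$ respectively.

Each flip of $g$ needs a new flip of $s$ or $s'$, and at most $4m$ are available. So $s'$ flips $2m$ times, and $s$ and $s'$ alternate. The variable $g$ flips once after each of their flips, and thus uses the four patterns in order.

*Kit C.* Let $w,w'$ be 3-cycles that start at 0, each driven by its own variable with budget $2m$. Together they make at most $6m$ moves. Let $g$ be binary with quota $6m$. It may alternately rise and fall at
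$$(w,w')=(1,0),(1,1),(2,1),(2,2),(0,2),(0,0).$$
The first four patterns also require $T_0,\dots,T_3$. Each flip of $g$ needs a new move of $w$ or $w'$, so it is preceded by exactly one. From any listed pattern, the only listed pattern one move away is the next. So the patterns are used in order.

We now add memory. Encode the vertices of $A$ by bit strings, and take four banks $R_0,\dots,R_3$, indexed modulo four. Let $T_j$ be the disjunction, over all arcs $(q,q')$ of $A$, of the following condition:

> The arc's label holds, $R_j$ shows $q$, $R_{j+1}$ shows $q'$, all registers of $R_{j+2}$ are 00, and all registers of $R_{j+3}$ are 11.

The inner part of each register's script is the sequence of states 00 and 11 that $(T_0T_1T_2T_3)^m$ demands of it. The scripts of $R_0$ begin by showing $q_0$ and end by showing $q_f$. All other scripts begin with 00 and end with 11.

Suppose the $M$ conditions are passed. The head of the arc chosen at step $t$ and the tail of the arc chosen at step $t+1$ are shown by the same bank in the same period. By Lemma 6 they are equal. The same lemma shows that the first tail is $q_0$ and the last head is $q_f$. So the chosen arcs form the required walk.

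Conversely, given such a walk, let the registers follow their scripts and show its vertices on the way from 00 to 11. This respects the budgets and passes all $M$ conditions. The register variables are parents of $g$ alone, so the gadget stays within its kit. □
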